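# Navigable Small Worlds without the Power-Law Assumption — Selfish Relaying and the Inverse-Rank Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy routing in Kleinberg's small-world model is fast only at a critical link distribution, and measured social networks lie close to it. Yang and Chen explained this by a game in which each node picks the exponent of a power law so as to balance distance against reciprocity. We ask whether incentives can produce the law itself.

We first show that their payoff cannot. If nodes on a grid of side $n$ may use any link distribution that is non-increasing in distance, and the tradeoff exponents are bounded, then every equilibrium leaves some pair with delivery time $\Omega(n^{1/5})$.

We then introduce the *relay game*. A node forecasts the remaining delivery time of a message from its distance to its target. Taking the forecast as given, it chooses links that lower the forecast for the messages it forwards. On every finite metric space with local contacts that guarantee progress, and for every traffic pattern, the average delivery time in every equilibrium is at most twice that of the best *robust* design. Here a design is charged its delivery time against an adversary who may move the message to any node no farther from the target. Hence, with one freely chosen link per node, all equilibria have polylogarithmic average delivery time on doubling metrics of polynomial aspect ratio and on graphs of bounded treewidth.

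Finally, consider an $N$-node graph of bounded growth with uniform traffic, whose nodes share an arbitrary non-increasing preference over ranks. If this shared preference is in equilibrium, then $u$ links to $v$ with probability $\Theta(1/(\mathrm{rank}_u(v)\log N))$, for all ranks between a power of $\log N$ and a constant fraction of $N$. This derives Kleinberg's distribution and the rank-based friendship law of Liben-Nowell et al. from a payoff with no parameters.

## 1. Introduction

Milgram [1967] found that people can pass a letter to a distant stranger along a short chain of acquaintances. Watts and Strogatz [1998] explained why short chains exist, and Kleinberg [2000] explained when they can be found. In his model each node of a $k$-dimensional grid of side $n$ draws a long-range contact with probability proportional to $d^{-r}$, where $d$ is the grid distance. Greedy routing takes $O(\log^2 n)$ hops if $r=k$, and polynomially many for every other fixed $r$.

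Real populations are not grids. Liben-Nowell et al. [2005] replaced distance by $\mathrm{rank}_u(v)$, the number of people who live at least as close to $u$ as $v$ does. The critical law then says that link probability is inversely proportional to rank, and they observed this law in LiveJournal. Why should a network that nobody designed obey it? Kleinberg [2006] lists the evolution of such networks among the open problems of the area.

Yang and Chen [2018] proposed to treat a node's link distribution as its strategy in a game. In their Distance-Reciprocity Balanced (DRB) game, $r\equiv k$ is the only stable equilibrium on the grid. Their players, however, choose only an exponent, so the power law is an input to the model. They treat non-uniform populations by simulation and leave the analysis open. They also examine a payoff based on delivery time, and set it aside because it leads to uniformly random links.

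We keep their idea of link distributions as strategies and remove the power-law restriction. The DRB payoff does not survive this change (Section 2.2). Reciprocity is earned at one length scale and distance at another, so a player that is free to do so abandons the scales in between.

We therefore return to delivery time, with two changes (Section 2.3). A node counts all the messages it forwards, and not only those it originates. It also judges a hop by a coarse forecast: how many hops a message typically still needs once it is that close to its target. This creates a feedback. Where messages are slow the forecast is steep, so links that cross that range of distances become valuable. The resulting *relay game* has no exponent, dimension or cost factor to tune.

In summary, we prove the following.

(a) With non-increasing link distributions and bounded tradeoff exponents, no equilibrium of the DRB game routes all pairs in polylogarithmic time (Theorem 2.1).

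(b) On graphs of bounded growth with uniform traffic, every shared non-increasing preference that is in equilibrium in the relay game obeys the inverse-rank law. This holds pointwise, up to constant factors, outside the extreme ranks (Theorem 3.2).

(c) On every metric space and for every traffic pattern, every equilibrium of the relay game has average delivery time at most twice the robust optimum (Theorem 4.2). No symmetry among the players is needed. The bound extends to approximate equilibria and to no-regret play.

**Additional related work.** Gulyás et al. [2012] show that, in one dimension, players who minimize their own greedy routing distance do not form a navigable network. In the games of Gulyás et al. [2015], Berger et al. [2025], and Lenzner and Machaira [2026], players buy enough links for greedy routing to succeed. Their costs count links or stretch, whereas we count hops under a fixed link budget. Even-Dar and Kearns [2006] study the diameter of equilibria when link prices grow with distance. Kleineberg and Helbing [2017] reward forwarding on a fixed network. We know of no earlier game with unrestricted link distributions and one link per node whose equilibria are all provably navigable.

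Other work explains navigability by a process. Clauset and Moore [2003] simulate a rewiring rule, and Chaintreau et al. [2008] analyze random walks with a tuned rate of forgetting. Critical link lengths also arise from growth with homophily [Malkov and Ponomarenko 2016] and from a crowding rule [Fukushima 2026]. Hu et al. [2010] maximize an entropy, analytically within power laws and by simulation beyond them. Achlioptas and Siminelakis [2015] show that many random networks are navigable without coordination.

The closest idea to ours is due to Sandberg and Clarke [2006], who let forwarded traffic determine the links. On the directed ring they prove an $O(\log^2 n)$ bound for independent links distributed like the destinations of that traffic. They observe the harmonic shape in simulations.

We borrow several tools. Best responses to coarse but statistically correct forecasts follow Jehiel [2005]. Theorem 4.2 is a smoothness argument in the sense of Roughgarden [2015], and its main step is a discrete form of the rising sun lemma [Riesz 1932]. The designs in Corollary 4.3 are essentially those of Slivkins [2005], Duchon et al. [2006] and Fraigniaud [2005]. Lemma A.1(c) is a local form of the annular decay property [Colding and Minicozzi 1998; Buckley 1999].

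## 2. Small-World Formation Games

We first describe the model and then compare two payoffs. All logarithms are to base 2.

### 2.1 Game Formulation without Power Laws

**Small-world model.** Let $(V,d)$ be a metric space with $N\ge2$ nodes and diameter $\Delta$. Write $B(u,r)$ for the closed ball, $b(u,r)=|B(u,r)|$, and $\mathrm{rank}_u(v)=b(u,d(u,v))$.

For every $u\ne t$, node $u$ has a fixed *local contact* that is strictly closer to $t$. When we speak of a graph, it is connected, $d$ is its shortest-path distance, and the local contact is a neighbor on a shortest path. A graph has *growth constant* $A$ if $b(u,2r)\le A\,b(u,r)$ for all $u$ and all real $r>0$. The wrap-around grid $\mathbb Z_n^k$ has a growth constant that depends only on $k$.

Each node independently draws a set of *long-range contacts*. In greedy routing toward $t$, the holder $u$ passes the message to whichever of its local and long-range contacts is closest to $t$, with ties broken by a fixed rule. We call this next holder $u^+$.

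The *traffic* is a distribution on source–target pairs $(s,t)$. It is *uniform* if $s$ and $t$ are independent and uniform.

**Strategies.** The strategy $p_u$ of node $u$ is the distribution of its set of long-range contacts. It lies in a nonempty compact convex set $\Sigma_u$, which can encode any link budget. Two cases with a single contact are of particular interest.

- An *unrestricted* strategy is any distribution on $V$.
- A *monotone* strategy is a distribution on $V\setminus\{u\}$ for which $p_u(v)$ is a non-increasing function of $d(u,v)$. Every power law is monotone.

For $1\le\sigma<N$, the *circle* $C_u(\sigma)$ is the smallest set of the form $B(u,\rho)\setminus\{u\}$ with at least $\sigma$ nodes. Its *radius* is the least such $\rho$. Monotone strategies are exactly the mixtures of uniform distributions on circles.

**Objective.** For a profile $\mathbf p=(p_u)$, let $T(\mathbf p)$ be the expected number of hops, averaged over the traffic. We seek a payoff under which selfish choices make $T$ small.

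### 2.2 Distance-Reciprocity Balanced Payoff

The payoff of Yang and Chen is
$$\Big(\sum_{v\ne u}p_u(v)\,d(u,v)\Big)^{\alpha_u}\cdot\sum_{v\ne u}p_u(v)\,p_v(u),$$
where $\alpha_u>0$ is the tradeoff exponent of $u$.

**Theorem 2.1.** *Consider the DRB game on $\mathbb Z_n^k$ with monotone strategies and $\alpha_u\le\alpha$ for all $u$. In every Nash equilibrium, some pair has expected delivery time $\Omega(n^{1/5})$, where the constant depends only on $k$ and $\alpha$. If all nodes use the same distribution of radii, the bound also holds for a uniformly random pair.*

*Proof (Sketch).* Each node has a scale at which it is best reciprocated. A radius far above that scale and far below $n$ is beaten, in both distance and reciprocity, by a mixture of the two extremes. Moreover, the scale can vary only polynomially with position. So either some target lies in a region with almost no short links, or the whole network lacks links of intermediate length. The full proof is in Appendix B. ∎

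This does not contradict the theorems of Yang and Chen. It shows that they depend on the restriction to power laws.

### 2.3 Relay Payoff

Fix a profile $\mathbf p$ and a target $t$ that has positive probability. For $u\ne t$, let $\mu_t(u)$ be the probability that a message for $t$ is at some time held by $u$, and put $\mu_t(t)=0$. The *forecast* is
$$\varphi_t(r)=\sum_{u:\,d(u,t)\le r}\mu_t(u).$$
It is the expected number of hops that remain when a message for $t$ first comes within distance $r$ of $t$. Thus $T_t=\varphi_t(\Delta)$ is the expected delivery time to $t$, and $T(\mathbf p)=\mathbb E_tT_t$.

Against this traffic and these forecasts, a strategy $q_u$ earns
$$\pi_u(q_u;\mathbf p)=\mathbb E_t\Big[\mu_t(u)\,\mathbb E_{q_u}\big[\varphi_t(d(u,t))-\varphi_t(d(u^+,t))\big]\Big]. \tag{1}$$
This payoff is nonnegative and linear in $q_u$. Maximizing it means minimizing the forecast delivery time of the messages that $u$ handles.

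We use the following identity throughout.

**Lemma 2.2.** *For every $f:V\to\mathbb R$ with $f(t)=0$,*
$$\sum_{u\ne t}\mu_t(u)\,\mathbb E_{p_u}[f(u)-f(u^+)]=\mathbb E[f(s)\mid t].$$
*In particular, $\sum_u\pi_u(p_u;\mathbf p)\le T(\mathbf p)$.*

*Proof.* The differences telescope along each route. Whether the route reaches $u$ depends only on the source and on nodes farther from $t$, so it is independent of the contacts of $u$. Taking expectations gives the identity. For the last claim, take $f(u)=\varphi_t(d(u,t))\le T_t$. ∎

## 3. Properties of the Relay Game

In this section we show that equilibria exist, and then determine which shared preference the game selects.

### 3.1 Equilibrium Existence

**Definition (Equilibrium).** For $\lambda\ge1$, a profile $\mathbf p$ is a *$\lambda$-approximate equilibrium* if $\lambda\pi_u(p_u;\mathbf p)\ge\pi_u(q_u;\mathbf p)$ for all $u$ and all $q_u\in\Sigma_u$. It is an *equilibrium* if this holds with $\lambda=1$.

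Players thus take the forecasts as given, and the forecasts are correct. Equivalently, these are the Nash equilibria of a game with additional players who announce the numbers $\varphi_t(r)$ and pay their squared prediction error.

The inverse-rank law describes one preference shared by a whole population, so we also need a notion of equilibrium for such preferences. A *shared preference* is a distribution $m$ on $\{1,\dots,N-1\}$. Each node $u$ draws $\sigma\sim m$ and then a uniform contact in $C_u(\sigma)$. Call the resulting profile $\mathbf p^m$.

**Definition (Uniform equilibrium).** A shared preference $m$ is a *uniform equilibrium* if every $\sigma$ in its support maximizes
$$\Pi(\sigma)=\sum_u\pi_u\big(\text{uniform on }C_u(\sigma);\,\mathbf p^m\big).$$

This is the equilibrium condition for players who choose a preference before learning their location. On the grid, with translation-invariant local contacts and tie-breaking, all locations are alike. There the uniform equilibria under uniform traffic are exactly the symmetric equilibria in monotone strategies.

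**Theorem 3.1.** *The relay game always has an equilibrium. A uniform equilibrium also always exists.*

*Proof.* The quantities $\mu_t$ and $\varphi_t$ are polynomials in $\mathbf p$, and (1) is linear in $q_u$. So the best-response correspondence on $\prod_u\Sigma_u$ has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. The same argument applies to $\Pi$ on the simplex of shared preferences. ∎

### 3.2 Connection Preference at Equilibrium

**Theorem 3.2.** *For every $A$ there is a constant $C$ such that the following holds for all sufficiently large $N$. Take an $N$-node graph with growth constant $A$ and uniform traffic. In every uniform equilibrium,*
$$C^{-1}\log^2N\le T\le C\log^2N,$$
*and whenever $(\log N)^C\le\mathrm{rank}_u(v)\le N/C$,*
$$\frac{1}{C\,\mathrm{rank}_u(v)\log N}\le p_u(v)\le\frac{C}{\mathrm{rank}_u(v)\log N}.$$

*Proof (Sketch).* Divide a route into about $\log N$ levels by the holder's rank as seen from the target, and let $\tau$ be the time spent in the slowest level. A circle of the matching size earns about $\tau^2$, because it offers about $\tau$ holders a saving of about $\tau$ hops each. The total payoff is at most $T\le\tau\log N$, so $\tau=O(\log N)$. Crossing every level this quickly requires mass $\Omega(1/\log N)$ near every scale.

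For the upper bound, note that every size in the support earns $\Theta(\log^2N)$. A scale with mass $K/\log N$ must therefore collect about $K\log N$ in total. Each nearby level can supply only $O(\log N)$. Much higher levels could supply more only if the forecast rose sharply across thin shells around the target, and a test-function argument excludes this. Hence $K=O(1)$. The full proof is in Appendix C. ∎

### 3.3 Implications

On $\mathbb Z_n^k$, Theorem 3.2 gives $p_u(v)=\Theta(d(u,v)^{-k}/\log n)$ in the stated range. This is Kleinberg's distribution, including its normalization.

On a graph with $b(u,r)=\Theta(r^D)$ for $1\le r\le\Delta$, the exponent is $D$. This is the agreement between connection preference and fractional dimension that Yang and Chen report from data.

The theorem also covers graphs whose dimension varies with place and scale. On such graphs the equilibrium need not be a power of the distance, but it is still inverse in rank.

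## 4. Quality of Equilibria

We now allow any metric space, any traffic and any strategy sets, and we consider all equilibria.

**Definition (Robust delivery time).** Fix a profile $\mathbf q$ and a target $t$, and let $0=r_0<r_1<\cdots$ be the distances of the nodes from $t$. Put $H(r_0)=0$ and
$$H(r_i)=\max\Big\{H(r_{i-1}),\ \max_{u:\,d(u,t)=r_i}\big(1+\mathbb E_{q_u}H(d(u^+,t))\big)\Big\}. \tag{2}$$
Let $H_t(\mathbf q)$ be the last of these values. Put $H(\mathbf q)=\mathbb E_tH_t(\mathbf q)$ and $H^*=\inf H(\mathbf q)$, the infimum being over $\mathbf q\in\prod_u\Sigma_u$.

So $H_t(\mathbf q)$ is the delivery time from the worst source against an adversary. Before each hop, and without seeing the contacts, the adversary may move the message to any node no farther from $t$.

Suppose $F$ is non-decreasing, $F(0)=0$, and $F(d(\cdot,t))$ drops by at least 1 in expectation at every $u\ne t$. Induction on (2) gives $H_t(\mathbf q)\le F(\Delta)$. Thus every bound proved by dividing a route into distance phases, as Kleinberg's is, is a bound on $H$.

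**Lemma 4.1.** *For all profiles $\mathbf p$ and $\mathbf q$,*
$$\sum_u\pi_u(q_u;\mathbf p)\ge\frac{T(\mathbf p)^2}{2H(\mathbf q)}.$$

*Proof.* Fix $t$, and write $\varphi_i=\varphi_t(r_i)$ and $h_i=H(r_i)$. For $i\ge1$ we have $h_i\ge1>h_0$, so we may define
$$a_i=\min\Big\{\frac{\varphi_i-\varphi_l}{h_i-h_l}:\ l<i,\ h_l<h_i\Big\}.$$
Then $\varphi_i-\varphi_l\ge a_i(h_i-h_l)$ for every $l<i$. By (2), a node at distance $r_i$ that plays $q_u$ lowers $H$ by at least 1 in expectation. It therefore lowers the forecast by at least $a_i$. The nodes at distance $r_i$ have total $\mu_t$-mass $\varphi_i-\varphi_{i-1}$, so target $t$ contributes at least $\sum_i(\varphi_i-\varphi_{i-1})a_i$.

Fix $\theta>0$ and put $\psi_i=\varphi_i-\theta h_i$. The running maximum of $\psi$ starts at 0 and ends at or above $T_t-\theta H_t(\mathbf q)$. It increases at $i$ only if $\psi_i>\psi_l$ for all $l<i$, and in that case $a_i>\theta$. The increase is at most $\psi_i-\psi_{i-1}\le\varphi_i-\varphi_{i-1}$. Hence
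$$\sum_{i:\,a_i>\theta}(\varphi_i-\varphi_{i-1})\ge T_t-\theta H_t(\mathbf q).$$
Integrating over $0<\theta<T_t/H_t(\mathbf q)$ gives
$$\sum_i(\varphi_i-\varphi_{i-1})a_i\ge\frac{T_t^2}{2H_t(\mathbf q)}.$$
Finally, $\mathbb E_t[T_t^2/H_t(\mathbf q)]\ge T(\mathbf p)^2/H(\mathbf q)$ by the Cauchy–Schwarz inequality. ∎

**Theorem 4.2.** *For every metric space, traffic and choice of strategy sets, every equilibrium $\mathbf p$ of the relay game satisfies $T(\mathbf p)\le2H^*$. Every $\lambda$-approximate equilibrium satisfies $T(\mathbf p)\le2\lambda H^*$.*

*Proof.* For each $\mathbf q$, Lemmas 4.1 and 2.2 give
$$\frac{T(\mathbf p)^2}{2H(\mathbf q)}\le\sum_u\pi_u(q_u;\mathbf p)\le\lambda\sum_u\pi_u(p_u;\mathbf p)\le\lambda T(\mathbf p).\qquad∎$$

The bound tolerates large perturbations. Suppose each node plays a best response with probability $1/\lambda$ and an arbitrary strategy otherwise. Since payoffs are nonnegative, the profile is a $\lambda$-approximate equilibrium.

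The players need not know any good design. It is enough that one exists.

**Corollary 4.3.** *Let the minimum distance be 1 and put $J=\lceil\log\Delta\rceil+1$. With one long-range contact per node, the following bounds hold for every traffic and every equilibrium.*

*(a) If every ball can be covered by $A$ balls of half its radius and strategies are unrestricted, then $T\le2AJ^2$.*

*(b) On a graph with growth constant $A$, with monotone or unrestricted strategies, $T\le2A^3J^2$.*

*(c) On a graph of treewidth $w$ with unrestricted strategies, $T\le2h(h+1)$, where $h=(w+1)(\log N+1)$.*

*Proof.* (a) Let $u$ pick $i\in\{0,\dots,J-1\}$ uniformly. It covers $B(u,2^i)$ by at most $A$ balls of radius $2^{i-1}$ and links to a uniformly chosen center. If $2^{i-1}<d(u,t)\le2^i$, the contact is within $2^{i-1}$ of $t$ with probability at least $1/(AJ)$. Take $F(r)=AJ(\lceil\log r\rceil+1)$ for $r\ge1$.

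(b) Pick $i$ in the same way, and link uniformly in $B(u,2^{i+1})\setminus\{u\}$. If $2^{i-1}<d(u,t)\le2^i$, this set contains $B(t,2^{i-1})$ and lies in $B(t,2^{i+2})$. So the argument of (a) applies with $A^3$ in place of $A$.

(c) Every subgraph has a separator of at most $w+1$ nodes that leaves components of at most half its size [Robertson and Seymour 1986]. Decompose the graph recursively into connected pieces. Let $X(u)$ be the union of the separators of the pieces that contain $u$, so that $|X(u)|\le h$. A shortest path from $u$ to $t$ meets the separator of the last piece that contains the whole path. It therefore passes through some $x\in X(u)\cap X(t)$.

Let $u$ link uniformly in $X(u)$, and take
$$F(r)=h\,|\{y\in X(t):d(y,t)<r\}|+|\{y\in X(t):0<d(y,t)\le r\}|.$$
If $x\ne u$, the first term drops by at least $h$ with probability at least $1/h$. If $x=u$, the second term drops on every hop. ∎

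Part (a) covers every set of points in the plane, however uneven its density.

The guarantee does not require play to converge. For a sequence of profiles $\mathbf p^1,\dots,\mathbf p^R$, define the *regret* of $u$ as
$$\max_{q_u\in\Sigma_u}\sum_{i=1}^R\big[\pi_u(q_u;\mathbf p^i)-\pi_u(p_u^i;\mathbf p^i)\big].$$

**Theorem 4.4.** *If the regrets of all nodes sum to at most $\zeta R$, where $\zeta\ge0$, then $\frac1R\sum_iT(\mathbf p^i)\le2H^*+\zeta$.*

*Proof.* Let $\bar T$ be the average. Lemmas 4.1 and 2.2 and convexity give $\bar T^2/(2H^*)\le\bar T+\zeta$. If $\bar T>2H^*$, then $\bar T-2H^*\le\bar T(\bar T-2H^*)/(2H^*)\le\zeta$. ∎

With unrestricted or monotone strategies, a node has at most $N$ pure choices and its payoffs lie in $[0,N]$. If it observes these payoffs and uses multiplicative weights [Freund and Schapire 1997], its regret is $O(N\sqrt{R\log N})$. So polynomially many rounds give an average of at most $2H^*+1$.

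One might expect better informed players to do better. In fact Theorem 4.2 fails for them.

**Proposition 4.5.** *Suppose each node instead minimizes the exact expected delivery time of the messages it handles. There are instances with unrestricted strategies and $H^*=O(\log N)$ that have a Nash equilibrium with $T=\Omega(N/\log^2N)$.*

*Proof.* Take $2g$ targets, where $g\ge2$, and list the $z=\frac12\binom{2g}{g}$ ways of splitting them into two halves. For the $i$th split, create a layer $i$ of two nodes, each labelled by one half. Give each target a private *lane* of $gz$ nodes.

Any symmetric choice of distances in $[1,2]$ is a metric. Choose one in which each target $t$ sees the other nodes in the following order of increasing distance: its own lane, node by node; then all other targets and lanes, tied; then layers $z,z-1,\dots,1$.

The local contacts toward $t$ are as follows.

- A layer node whose label contains $t$ passes to the node of the next layer whose label contains $t$. From layer $z$ it passes to $t$.
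- A node in the lane of $t$ passes to the next node toward $t$.
- Every other node passes to the far end of the lane of $t$.

The traffic picks a uniform target and starts at the node of layer 1 whose label contains it. Linking to a uniform target shows that $H^*\le2g$.

Now let every node link to itself, so that $T=z$. Nodes outside the layers carry no traffic and are indifferent. Suppose a layer node changes to a contact that gets used, with ties going to the local contact. Then all $g$ targets in its label use that contact. Since the labels are distinct and $g\ge2$, at least one of them must then traverse its whole lane. It loses more than $(g-1)z$ hops, while each of the others gains at most $z$. So the profile is a Nash equilibrium. Finally, $N=\Theta(g^2z)$ and $g=\Theta(\log N)$. ∎

Exact players refuse shortcuts into parts of the network that are slow because nobody uses them. Players who look only at distance take these shortcuts.

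## 5. Discussion and Future Work

One incentive, speeding up the messages that a node relays, accounts for both navigability and the inverse-rank law. Our results have three limits, and each suggests a question.

First, Theorem 4.2 bounds the average over the traffic, and its benchmark is the robust optimum. Coordinated designs can be faster than the $O(\log^2 n)$ that we obtain on grids. For example, Abraham et al. [2005] achieve $O(\log n)$ greedy hops on a ring with constant degree. We do not know a natural payoff that competes with all designs.

Second, Theorem 3.2 concerns shared preferences. When nodes adapt to their locations, Corollary 4.3 still gives navigability. We have not shown that the average of their preferences then obeys the inverse-rank law.

Third, our links are unilateral. It would be interesting to bring reciprocity back as a constraint, by requiring both ends of a link to agree to it. We also make no empirical claim that people behave as in the relay game, and data on forwarded requests could test this.

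## Appendix A: Commonly Used Results on Graphs of Bounded Growth

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. In Appendices A and C, constants depend only on the growth constant $A$. We write $z_+=\max(z,0)$.

**Lemma A.1.** *There is $\eta\in(0,1/2]$, depending only on $A$, such that the following hold for all nodes $x$ and $t$.*

*(a) If $0<r\le R$, then $r/R\lesssim(b(x,r)/b(x,R))^\eta$. If $d(x,t)\le3r$, then $b(x,r)\asymp b(t,r)$.*

*(b) For integers $\rho\ge1$, $b(x,\rho)\le A\,b(x,\rho-1)$. If $C_x(\sigma)$ has radius $\rho$, then $\sigma\le|C_x(\sigma)|<b(x,\rho)\le A\sigma$.*

*(c) If $r\ge0$ and $1\le z\le\rho\le\Delta$, then*
$$|\{v\in B(x,\rho):r<d(v,t)\le r+z\}|\lesssim(z/\rho)^\eta\,b(x,\rho).$$

*(d) If $1\le r\le R\le\Delta$, then $b(x,R)\gtrsim(R/r)^\eta\,b(x,r)$.*

*(e) Let $\rho$ be an integer with $4\le\rho\le d(x,t)$, and let $v$ be uniform in $B(x,\rho)\setminus\{x\}$. Then $d(v,t)\le d(x,t)-\rho/4$ with probability $\gtrsim1$.*

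*Proof.* Part (a) follows by iterating the growth condition and from $B(x,r)\subseteq B(t,4r)$. Part (b) follows from $\lfloor\rho/2\rfloor\le\rho-1$ and, for a circle, from $b(x,\rho-1)\le\sigma$.

For (c), call the set $E$, and let $E_g$ be the set of nodes within distance $g$ of $E$. Let $g$ be an integer with $z\le g\le\rho/14$. We claim that each $v\in E$ has a node $v'$ within distance $10g$ such that $B(v',g)$ misses $E_g$.

- If $d(v,t)\ge3g$, let $v'$ be $3g$ steps from $v$ toward $t$. Then $B(v',g)$ lies within distance $r-g$ of $t$, while all of $E_g$ is farther away.
- Otherwise $r<3g$, so $E_g\subseteq B(t,5g)$. Let $v'$ be any node at distance $7g$ from $t$. One exists because $14g\le\Delta$.

Take a maximal subset of $E$ with pairwise distances greater than $22g$. For $v$ in this subset, the balls $B(v',g)$ are disjoint subsets of $E_{11g}\setminus E_g$, and the balls $B(v',33g)$ cover $E_g$. Hence $|E_{11g}|\ge(1+A^{-6})|E_g|$. Iterate from $g=\lceil z\rceil$ for as long as $g\le\rho/14$. The last set obtained lies in $B(x,2\rho)$, which proves (c) for small enough $\eta$.

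Part (d) is (c) with $t=x$ and inner radius 0.

For (e), let $y$ be $\lfloor\rho/2\rfloor\ge3\rho/8$ steps from $x$ toward $t$. Every node of $B(y,\rho/8)$ lies in $B(x,\rho)\setminus\{x\}$ and has the required property. Also $B(x,\rho)\subseteq B(y,2\rho)$. ∎

## Appendix B: Proof of Theorem 2.1

Here constants depend only on $k$ and $\alpha$, and $n$ is large. Let $g(\rho)=b(u,\rho)-1$. Then $g(\rho)\asymp\rho^k$ for $1\le\rho\le\Delta$, and $\Delta\asymp n$. We view a monotone strategy as a distribution of radii. Monotonicity gives $p_v(u)\le1/g(d(u,v))$, and $p_v$ is largest at the neighbors of $v$.

Fix a Nash equilibrium. Let $D(\rho)$ and $P_u(\rho)$ be the averages of $d(u,v)$ and of $p_v(u)$ over $v\in B(u,\rho)\setminus\{u\}$. The payoff of $u$ is $(\mathbb E D(\rho))^{\alpha_u}\,\mathbb EP_u(\rho)$. The function $D$ is increasing, and $D(\rho)\asymp\rho$. Define
$$P_u^*=\max_\rho P_u(\rho)>0,\qquad\xi(u)=(P_u^*)^{-1/k}.$$
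Let $q_u$ be the even mixture of radius $\Delta$ and a radius that attains $P_u^*$.

**Claim 1.** *If $P_u(\rho)\ge aP_u^*$ with $0<a\le1$, then $g(\rho)\le4/(a^2P_u^*)$.*

Let $\rho'\ge0$ be the largest integer with $g(\rho')\le a\,g(\rho)/2$. Nodes within distance $\rho'$ of $u$ contribute at most $aP_u^*/2$ to the average $P_u(\rho)$. Every other node $v$ has $p_v(u)\le1/g(\rho'+1)<2/(a\,g(\rho))$. So $aP_u^*/2\le2/(a\,g(\rho))$.

**Claim 2.** *Every radius used by $u$ is $\lesssim\xi(u)$ or $\gtrsim n$. Radii $\lesssim\xi(u)$ have mass $\gtrsim1$.*

Suppose $u$ uses a radius with $D(\rho)\le D(\Delta)/2$ and $P_u(\rho)<P_u^*/2$. Moving its mass to $q_u$ raises both factors of the payoff, which is impossible. With Claim 1, this proves the first statement.

The strategy $q_u$ earns at least $(D(\Delta)/2)^{\alpha_u}P_u^*/2$. So the equilibrium strategy has $\mathbb EP_u(\rho)\ge2^{-\alpha-1}P_u^*$. Radii with $P_u(\rho)\ge2^{-\alpha-2}P_u^*$ therefore have mass at least $2^{-\alpha-2}$, and Claim 1 applies to them.

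**Claim 3.** *For all $u\ne v$ we have $p_u(v)\lesssim\xi(u)^{-k}$ and $\xi(v)\lesssim d(u,v)\,(d(u,v)+\xi(u))$.*

Let $w$ be a neighbor of $u$. Claim 2 gives $p_u(w)\gtrsim P_u^*$, and $P_w^*\ge P_w(1)\ge p_u(w)/(2k)$. Exchanging $u$ and $w$ shows that $\xi(u)\asymp\xi(w)$ and $p_u(w)\asymp P_u^*$. This proves the first bound.

The mass of $u$ on radii up to $\rho$ is at most $g(\rho)p_u(w)\lesssim(\rho/\xi(u))^k$. By Claim 2, for a small constant $c_0$, node $u$ thus has mass $\gtrsim1$ on radii between $c_0\xi(u)$ and $O(\xi(u))$. If $1\le d(u,v)\le c_0\xi(u)$, it follows that $p_u(v)\gtrsim\xi(u)^{-k}$. Since $P_v^*\ge p_u(v)/g(d(u,v))$, we get $\xi(v)\lesssim d(u,v)\,\xi(u)$ in this case.

For general $v$, follow a shortest path from $u$ to the first node $y$ with $d(y,v)\le c_0\xi(y)$. Either $y=u$, or the predecessor of $y$ has $\xi<d(u,v)/c_0$ and so $\xi(y)\lesssim d(u,v)$. If $y=v$ we are done. Otherwise, apply the previous case to $y$ and $v$.

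**Delivery time.** Let $z=\lfloor cn^{1/5}\rfloor$ for a small constant $c$.

Suppose first that some $t$ has $\xi(t)\ge n^{3/5}$. By Claim 3, every $u\in B(t,z)$ has $\xi(u)\gtrsim n^{2/5}$. Its contact therefore lies in $B(t,z)$ with probability $\lesssim(z/n^{2/5})^k\le z/n^{2/5}$. Take a source at distance $z$ from $t$. With probability $1-O(c^2)$, no node on its path of local contacts has a contact in $B(t,z)$, and then delivery takes $z$ hops.

Otherwise, by Claim 2, each contact either lies within distance $O(n^{3/5})$ or is drawn from a circle of $\gtrsim n^k$ nodes. Take a pair at distance at least $n^{9/10}$. Delivery within $z$ hops requires one of the first $z$ holders to have a contact of the second kind within distance $O(zn^{3/5})$ of the target. This has probability $\lesssim z(zn^{3/5}/n)^k\le c^2$.

Finally, suppose all nodes use the same distribution of radii, so that $\xi$ is constant. The second case already covers almost all pairs. In the first case, every node now has $\xi\ge n^{3/5}$. So from any source, with probability $1-o(1)$, none of the first $z$ holders has a contact in $B(t,z)$. A source outside that ball then needs at least $z$ hops. ∎

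## Appendix C: Proof of Theorem 3.2

Fix a uniform equilibrium $m$. Put $L=\lfloor\log N\rfloor$, $\beta=\eta/2$ and $\varepsilon=\eta^2/2$, so that $\beta\ge2\varepsilon$. Given a target $t$, we write $|x|=d(x,t)$ and usually omit the subscript $t$. We use the following notation.

| Term | Meaning |
|---|---|
| level of an integer distance $r\ge1$ | $\lfloor\log b(t,r)\rfloor\in\{1,\dots,L\}$ |
| level of a node $x\ne t$ | the level of $d(x,t)$ |
| class of a size $\sigma$, or of its circle | $\lfloor\log\sigma\rfloor\in\{0,\dots,L\}$ |
| $m_l$ | the mass of $m$ on class $l$ |
| $\nu(r)$ | the $\mu$-mass of the nodes at distance $r$ from $t$ |
| $U_i$ | the $\mu$-mass of the nodes of level $i$ |
| $\tau$ | $\max_i(\mathbb E_tU_i^2)^{1/2}$ |

A route visits each distance at most once, so $\nu(r)\le1$. By Cauchy–Schwarz, $\mathbb E_tU_i\le\tau$ and $\mathbb E_t[U_iU_{i'}]\le\tau^2$.

If a circle of $x$ with radius $\rho$ meets $B(t,r)$, then $|x|\le2\max(r,\rho)$. If the circle has class $l$, Lemma A.1(a,b) therefore gives
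$$\mathrm{level}(x)\le\max(l,\mathrm{level}(r))+O(1). \tag{C.1}$$

If $x$ has contact $v$, then $|x^+|=\min(|x|-1,|v|)$. The forecast thus drops by $\nu(|x|)+\sum_{|v|<r<|x|}\nu(r)$. The first term does not depend on $v$. So $\Pi(\sigma)$ is a nonnegative constant plus
$$S(\sigma)=\mathbb E_t\sum_r\nu(r)\sum_{|x|>r}\mu(x)\Pr_{v\in C_x(\sigma)}[\,|v|<r\,].$$
Let $S^*=\max_\sigma S(\sigma)$. The equilibrium condition says that $S(\sigma)=S^*$ on the support of $m$. By Lemma 2.2,
$$S^*\le T\le L\tau. \tag{C.2}$$

**Lemma C.1.** *We have $\tau\asymp L$ and $S^*\asymp T\asymp L^2$. Moreover, for $1\le j\le L-1$,*
$$2^{-\beta j}+\sum_lm_l2^{-\beta|l-j|}\gtrsim\frac1L. \tag{C.3}$$

*Proof.* **Upper bound on $\tau$.** Fix a level $i$ and take $\sigma=\min(N-1,\lceil A^22^{i+1}\rceil)$. A node $x$ of level $i$ has $b(x,2|x|)\le b(t,3|x|)<A^22^{i+1}$, so $C_x(\sigma)$ contains all nodes closer to $t$ than $x$.

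Let $r_0$ be the least distance of level $i$. By Lemma A.1(b), $b(t,r_0-1)\ge2^i/A$. So the contact of $x$ has $|v|<r_0$ with probability $\gtrsim1$. Summing over pairs of distances $r<r'$ of level $i$,
$$S^*\ge S(\sigma)\gtrsim\mathbb E_t\sum_{r<r'}\nu(r)\nu(r')\ge\tfrac12\,\mathbb E_t[U_i^2-U_i].$$
Hence $S^*\gtrsim\tau^2-\tau$. With (C.2), this gives $\tau\lesssim L$.

**Lower bound on $\tau$.** Fix $1\le j\le L-1$, and let $r$ be the least integer with $b(t,r)\ge2^j$. Then $b(t,r)\asymp2^j$. We apply Lemma 2.2 to $f(x)=\min(1,|x|/r)$. Since $b(t,r-1)<N/2$, we have $\mathbb Ef(s)\ge1/2$. The drop in $f$ at a node is at most the drop to its local contact plus $(f(x)-f(v))_+$, where $v$ is its long-range contact.

A local step lowers $f$ by at most $1/r\lesssim2^{-\eta j}$, and only at levels up to $j+O(1)$. Averaged over $t$, local steps contribute $\lesssim\tau j2^{-\eta j}\lesssim\tau2^{-\beta j}$.

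Now let $x$ have level $i$, and let $v$ be drawn from a circle of class $l$ and radius $\rho$. We may assume that this circle meets $B(t,r)$, since otherwise $f(v)=1$. Then $i\le\max(j,l)+O(1)$ by (C.1). Also $f(x)\lesssim2^{-\eta(j-i)_+}$ by Lemma A.1(a). There are two cases.

- If $l>j$, then $f(v)<1$ with probability at most $2^{j-l}$.
- If $l\le j$, then $f(x)-f(v)\le\min(1,\rho/r)\lesssim2^{-\eta(j-l)}$. For $\rho\le r$ this is Lemma A.1(a), because $|x|\le2r$. For $\rho>r$ it holds because $2^j\le b(t,\rho)\lesssim2^l$.

In both cases the bounds on $\mathbb E(f(x)-f(v))_+$, summed over $i$, total $\lesssim(1+|l-j|)2^{-\eta|l-j|}\lesssim2^{-\beta|l-j|}$. Lemma 2.2, averaged over $t$, now gives
$$1\lesssim\tau\Big(2^{-\beta j}+\sum_lm_l2^{-\beta|l-j|}\Big).$$
Since $\tau\lesssim L$, this proves (C.3). The bracket sums to $O(1)$ over $j$, so $\tau\gtrsim L$. For large $N$ we conclude that $L^2\lesssim S^*\le T\lesssim L^2$. ∎

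**Lemma C.2.** *For every class $l$, $m_l\le O(1/L)+2^{-\varepsilon l}$.*

*Proof.* Let $j$ maximize $m_l-2^{-\varepsilon l}$. We may assume that the maximum is positive. Put $M=m_j$ and $K=ML$. Then
$$2^{-\varepsilon j}\le M,\qquad m_l\le M+2^{-\varepsilon l}\le2M\,2^{\varepsilon(j-l)_+}\quad\text{for all }l. \tag{C.4}$$
It suffices to show that $K=O(1)$. Suppose $K$ exceeds a large constant, and set
$$a_0=\lceil K^{3/4}\rceil,\qquad\gamma=K^{-1/3},\qquad\theta=\gamma\eta/2.$$
We may assume $\gamma\le\eta/2$. No implied constant below depends on $K$.

**Step 1: long intervals of classes have proportional mass.** Let $I\subseteq[j,L]$ be an interval of $w\ge\varepsilon a_0/2$ classes. We claim that
$$\sum_{l\in I}m_l\gtrsim w/L. \tag{C.5}$$
Apply (C.3) at an index in the middle third of $I$. By (C.4) and $\beta\ge2\varepsilon$, its first term and the classes outside $I$ together contribute $\lesssim M2^{-\beta w/6}=K2^{-\beta w/6}/L$. For large $K$ this is negligible compared with $1/L$. So the classes in $I$ contribute $\gtrsim1/L$. Summing over the middle third proves (C.5).

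**Step 2: little time is spent in a thin shell.** Fix $t$ and an integer distance $r$ of level $j+a$, where $a\ge a_0$ and $r\le\Delta$. Put $\delta=C_1r2^{-\eta a}$, which is much smaller than $r$ when $K$ is large. By Lemma A.1(a), we can choose the constant $C_1$ so that
$$b(x,\delta)\ge2^{j+1}\ \text{ if }|x|\le2r,\qquad b(x,|x|/2)\ge2^{j+1}\ \text{ if }|x|>2r. \tag{C.6}$$
The second inequality uses that $a$ is large. In particular $\delta\ge1$. By (C.6), a node $x$ with $|x|>r$ can have a class-$j$ contact $v$ with $|v|<r$ only if $x$ lies in the shell
$$Z_r=\{x:r<|x|\le r+\delta\}.$$
We will show that
$$\mu(Z_r)\lesssim L2^{-\theta a}+\sum_{i\ge j+a}2^{-\theta(i-j)}U_i. \tag{C.7}$$
For $|x|>r$, put $h(x)=|x|-r+\delta$ and $f(x)=(\delta/h(x))^\gamma$. Put $f(x)=0$ for $|x|\le r$. We bound the increases and decreases of $f$ along a route.

*Increases.* We claim that every $x$ with $|x|>r$ satisfies
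$$\mathbb E(f(x^+)-f(x))_+\lesssim\gamma Mf(x). \tag{C.8}$$
Write $h=h(x)\ge2$ and $\iota=\log b(x,h)$. By (C.6), $\iota\ge j$. The local step raises $f$ by a relative amount $\lesssim\gamma/h\lesssim\gamma2^{-\eta j}\le\gamma M$.

Next let $v$ be drawn from a circle of class $l$ and radius $\rho$. If $\rho\le h/2$, the relative increase is $\lesssim\gamma\rho/h$. If $\rho>h/2$, Lemma A.1(c) gives $\Pr[\,|v|>r,\ h(v)\le z\,]\lesssim(z/\rho)^\eta$ for all $z>0$. The expected relative increase is then
$$\int_0^h\gamma h^\gamma z^{-\gamma-1}\Pr[\,|v|>r,\ h(v)\le z\,]\,dz\lesssim\gamma(h/\rho)^\eta.$$
In both cases it is $\lesssim\gamma\min(\rho/h,h/\rho)^\eta\lesssim\gamma2^{-2\varepsilon|l-\iota|}$, by Lemma A.1(a,b). Multiply by $m_l$ and sum over $l$, using (C.4) and $\iota\ge j$. This proves (C.8).

*Decreases.* Put $h_0=\sqrt{\delta r}$. Call $x$ *inner* if $r<|x|\le r+h_0$, and *outer* if $|x|>r+h_0$. For an inner $x$, consider the classes $l$ with
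$$b(x,4h_0)\le2^l\quad\text{and}\quad2^{l+1}\le b(x,r).$$
By (C.6) they form an interval in $[j,L]$. By Lemma A.1(d), its length is at least $\eta\log(r/h_0)-O(1)=\varepsilon a-O(1)$. By (C.5), these classes have mass $\gtrsim a/L\ge K^{-1/4}M$.

Their circles have radii in $(4h_0,r]$. By Lemma A.1(e), such a contact has $|v|\le r$ with probability $\gtrsim1$, and then $f(x^+)=0$. For large $K$, the rate $K^{-1/4}M$ dominates $\gamma M$. Together with (C.8), this gives
$$\mathbb E[f(x)-f(x^+)]\ge\gamma Mf(x)\qquad\text{for inner }x.$$

*Balance.* Lemma 2.2 now yields
$$\gamma M\sum_{x\text{ inner}}\mu(x)f(x)\le\mathbb Ef(s)+O(\gamma M)\sum_{x\text{ outer}}\mu(x)f(x). \tag{C.9}$$
Every node of $Z_r$ is inner and has $f\ge1/2$.

An outer node $x$ of level $i$ has $f(x)\lesssim2^{-\theta(i-j)}$. Indeed, if $|x|\le2r$, then $f(x)\le(\delta/r)^{\gamma/2}$ and $i\le j+a+O(1)$. If $|x|>2r$, then $f(x)\le(2\delta/|x|)^\gamma$, and $\delta/|x|\lesssim2^{-\eta(i-j)}$ by Lemma A.1(a).

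Apply Lemma A.1(c) to the ball $B(t,\min(2r,\Delta))$. It shows that the inner nodes are a fraction $\lesssim(h_0/r)^\eta\lesssim2^{-\theta a}$ of all nodes. Hence $\mathbb Ef(s)\lesssim2^{-\theta a}$. Dividing (C.9) by $\gamma M\ge1/L$ proves (C.7).

**Step 3: class $j$ cannot earn enough.** Let $Q(r)$ be the probability that the route passes from a distance above $r$ to a distance below $r$ along a contact of class $j$. Summing $m(\sigma)S(\sigma)$ over the sizes of class $j$ gives
$$MS^*=\mathbb E_t\sum_r\nu(r)Q(r).$$
We split this sum by the level of $r$, and use $\tau\lesssim L$.

- For levels that differ from $j$ by less than $a_0$, we use $Q(r)\le1$. They contribute $\lesssim a_0L$.
- Let $r$ have level $j-a$ with $a\ge a_0$. By (C.1), the jump starts at a level between $j-a$ and $j+O(1)$. A class-$j$ contact lies in $B(t,r)$ with probability at most $2^{1-a}$. These levels contribute $\lesssim ML^2\sum_{a\ge a_0}a2^{-a}$.
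- Let $r$ have level $j+a$ with $a\ge a_0$. Then $Q(r)\le M\mu(Z_r)$. By (C.7), these levels contribute $\lesssim ML^2\theta^{-2}2^{-\theta a_0}$.

Divide by $ML^2=KL$ and use $S^*\gtrsim L^2$. We obtain
$$1\lesssim\frac{a_0}{K}+a_02^{-a_0}+\theta^{-2}2^{-\theta a_0}.$$
Since $\theta a_0\gtrsim K^{5/12}$, the right side tends to 0 as $K\to\infty$. Hence $K=O(1)$. ∎

**Completion of the proof.** Lemma C.1 gives $T\asymp\log^2N$. Put $j_1=\lceil\varepsilon^{-1}\log L\rceil$. By Lemma C.2, $m_l\lesssim1/L$ for all $l\ge j_1$.

Consider (C.3) for $2j_1\le j\le L-1$. Its first term and the classes below $j_1$ contribute at most $2\cdot2^{-\beta j_1}\le2/L^2$. The classes $l\ge j_1$ with $|l-j|>w$ contribute $\lesssim2^{-\beta w}/L$. So for a large constant $w$ and large $N$,
$$\sum_{|l-j|\le w}m_l\gtrsim1/L. \tag{C.10}$$

Let $R=\mathrm{rank}_u(v)$, and suppose $(\log N)^C\le R\le N/C$ for a large constant $C$. By Lemma A.1(b), the circle $C_u(\sigma)$ contains $v$ if $\sigma\ge R$, and only if $\sigma\ge R/A$. Hence
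$$\sum_{\sigma\ge R}\frac{m(\sigma)}{A\sigma}\le p_u(v)\le\sum_{\sigma\ge R/A}\frac{m(\sigma)}{\sigma}.$$
The right side involves only classes $l\ge j_1$, so it is $\lesssim1/(RL)$. The left side is $\gtrsim1/(RL)$, by (C.10) with $j=\lceil\log R\rceil+w$. This proves Theorem 3.2. ∎
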